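# A subexponential extragradient projection method for pseudomonotone quasi-equilibrium problems with reflexive constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quasi-equilibrium problems on a compact convex set $X\subset\mathbb R^n$ whose constraint map is reflexive, that is, $x\in K(x)\subset X$. The bifunction is Lipschitz, pseudomonotone and convex in its second argument. We design an extragradient projection method that learns $X$ only through the moving sets and does not require a solution common to all of them. It reaches relative accuracy $\varepsilon\le 1/2$ after at most $(1/\varepsilon)^{C\sqrt n}$ calls to $K$, whereas the usual covering argument gives an exponent linear in $n$. The proof rests on a new inequality between the order, the rank and the nuclear norm of a skew-symmetric matrix whose entries above the diagonal are at least one. Conversely, for large $n$ and $\varepsilon\le 1/n$, every method that learns $X$ only through $K$ and never leaves $X$ needs $(1/\varepsilon)^{cn^{1/3}}$ calls, even for a known monotone bilinear bifunction. The gap between $n^{1/3}$ and $n^{1/2}$ remains open.

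**MSC:** 90C33; 90C60; 15A42

**Keywords:** Quasi-equilibrium problems; Extragradient projection method; Pseudomonotonicity; Oracle complexity; Low-rank matrices

## 1 Introduction

Equilibrium problems give a common language for optimization, variational inequalities and noncooperative games [2]. In many models the alternatives available at a state depend on that state. This paper asks how much work it takes to find an equilibrium when these alternatives are the only information about the feasible region.

Let $X\subset\mathbb R^n$ be compact and convex, let $K$ assign to each $x\in X$ a subset of $X$, and let $f:X\times X\to\mathbb R$ be convex in its second argument with $f(x,x)=0$. The quasi-equilibrium problem (QEP) asks for $x^*\in K(x^*)$ such that
$$f(x^*,y)\ge0,\qquad\forall y\in K(x^*).\tag{1.1}$$
The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a quasi-variational inequality. The Nikaido–Isoda function
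$$f(x,y)=\sum_i\big[f_i(y_i,x_{-i})-f_i(x_i,x_{-i})\big]\tag{1.2}$$
gives a generalized Nash equilibrium problem with possibly nondifferentiable costs $f_i$ [3].

For general $K$ the problem is PPAD-hard even with a monotone operator [4]. Convergence results therefore use further hypotheses, such as slowly moving projections, quadratic growth or calmness [5–7]. The projection methods of Zhang, Qu and Xiu [8], Strodiot, Nguyen and Nguyen [9], and Chen, Wang and Xu [1] assume pseudomonotonicity, reflexivity $x\in K(x)$, and the existence of a *common solution*:
$$x^*\in\bigcap_{x\in X}K(x),\qquad f(x^*,y)\ge0\quad\forall y\in\bigcup_{x\in X}K(x).\tag{1.3}$$
The method of [1] projects the initial point onto a subset of $X$ defined by cuts. Its iterates have the expansion property
$$\|x^{k+1}-x^k\|^2+\|x^k-x^0\|^2\le\|x^{k+1}-x^0\|^2.\tag{1.4}$$

Condition (1.3) is restrictive. It fails for the game in [1, Example 4.2], where the moving sets intersect in $[0,5]^2$ and both components of $F$ are negative on that square. If one can project onto $X$, the condition is easily avoided, because for reflexive $K$ every equilibrium over $X$ solves (1.1). But the moving sets then play no role. The substantial case is the one in which feasible points are discovered only through $K$, as when players report profitable feasible deviations or a heuristic generates new columns. Can an expanding projection method solve this case without (1.3), and at what cost?

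The classical approach is to solve the problem on the convex hull of the known points, add an improving point, and repeat. This is simplicial decomposition [10], or the double oracle method [11]. For Lipschitz $f$ and relative accuracy $\varepsilon$, its iterates are $\varepsilon$-separated relative to the diameter, which gives the bound $(1+2/\varepsilon)^n$. For games, Assos et al. [12] bound a variant of this method by a threshold dimension, which they estimate by an exponential in the sequential fat-shattering dimension divided by $\varepsilon^2$. We know of no earlier bound in this setting that is polynomial in $1/\varepsilon$ with degree $o(n)$.

We prove the following for reflexive $K$ and Lipschitz pseudomonotone $f$. Throughout, $C$ and $c$ denote positive absolute constants.

* An expanding projection method needs at most $(1/\varepsilon)^{C\sqrt n}$ calls to $K$, for $\varepsilon\le1/2$. If (1.3) holds and the method is initialized with a closed convex set $K(x^0)$, it needs only $O(\varepsilon^{-4})$ calls (Theorem 3.2).
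* For large $n$ and $\varepsilon\le1/n$, every method that learns $X$ only through $K$ and stays in $X$ needs $(1/\varepsilon)^{cn^{1/3}}$ calls (Theorem 4.1).

So for such methods, dropping (1.3) rules out a polynomial bound of fixed degree, but it does not bring the full curse of dimensionality.

The main tool is Theorem 3.1. If $A$ is a real skew-symmetric $N\times N$ matrix of rank at most $r$ with $A_{jk}\ge1$ for $j<k$, and $t=\|A\|_*/N$ is its normalized nuclear norm, then
$$\ln N\le C\sqrt r\,\ln(2+t).\tag{1.5}$$
A covering argument gives $r$ in place of $\sqrt r$, and Hilbert's inequality gives $\ln N=O(1+t)$; compare [13]. The related approximate rank of the triangular sign matrix is bounded between $\log^2N$ and $\log^3N$ in [14, 15]. There all entries have comparable size, whereas our application needs (1.5) for entries of very different sizes.

Several ideas come from earlier work. Projecting the initial point onto accumulated cuts goes back to [16, 17]. Working in phases and extracting a triangular pattern from them follows [12]. The proof of (1.5) is inspired by the square-root bounds for large submatrices of low-rank matrices in [18–20], although it uses none of those results. The lower bound reuses coordinates across scales as in [21], with a correction term taken from the Heisenberg group law; compare [22].

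Section 2 collects the tools and assumptions. Section 3 presents the method and its analysis. Section 4 gives the worst-case example, and Section 5 concludes.

## 2 Preliminaries

We write $P_V$ for the projection onto a nonempty closed convex set $V$. It satisfies
$$\|y-P_V(x)\|^2+\|P_V(x)-x\|^2\le\|y-x\|^2,\qquad\forall y\in V.\tag{2.1}$$
The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. Their sum is $\|M\|_*$, and $\|M\|_F$ is the Frobenius norm. We use three classical results.

**Lemma 2.1** (Ky Fan [23]) *Let $V$ be nonempty, compact and convex. Let $f$ be continuous on $V\times V$, convex in its second argument and zero on the diagonal. Then some $w\in V$ satisfies $f(w,y)\ge0$ for all $y\in V$.*

We call such a point an *equilibrium over $V$*.

**Lemma 2.2** (Horn; see [24, Section 3.3]) *Let $\varphi$ be continuous and increasing on $[0,\infty)$, with $\varphi(0)=0$ and $x\mapsto\varphi(e^x)$ convex. Then*
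$$\sum_i\varphi(\sigma_i(MM'))\le\sum_i\varphi\big(\sigma_i(M)\sigma_i(M')\big).$$

**Lemma 2.3** (Little Grothendieck inequality; see [25, Section 5]) *Let $T$ be a linear map from the real functions on a finite set into a Euclidean space, with $\|T\phi\|\le\theta\max_j|\phi(j)|$ for all $\phi$. Then every finite family $(\phi_i)$ satisfies*
$$\sum_i\|T\phi_i\|^2\le\frac\pi2\,\theta^2\max_j\sum_i\phi_i(j)^2.$$

**Definition 2.1** The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in X$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. The map $K$ is *lower semicontinuous* if, whenever $x_i\to x$ in $X$ and $y\in K(x)$, there are $y_i\in K(x_i)$ with $y_i\to y$.

The following assumption is in force for every QEP below.

**Assumption 2.1**

1. $X\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $D$.
2. $x\in K(x)\subset X$ for every $x\in X$.
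3. $f(x,x)=0$, $f(x,\cdot)$ is convex, and $f$ is $L$-Lipschitz in each argument.
4. $f$ is pseudomonotone on $X$.

A convex $L$-Lipschitz function on $X$ has a convex $L$-Lipschitz extension to $\mathbb R^n$. Hence $f(z,\cdot)$ has a subgradient of norm at most $L$ at every point of $X$. We assume that such a subgradient can be evaluated.

**Definition 2.2** A point $x\in X$ is an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon LD$ for all $y\in K(x)$. A *call to $K$* at $x\in X$ returns some $y\in K(x)$ with $f(x,y)<-\varepsilon LD$, or reports that there is none.

When $K(x)$ is closed and convex, a call amounts to one convex minimization over $K(x)$.

## 3 Algorithm and convergence

The method keeps a set $V$ known to lie in $X$. Each call produces a trial point and a cut, and the next iterate is the projection of $x^0$ onto the part of $V$ that satisfies all cuts. Newly discovered feasible points are stored, but they are added to $V$ only when the cuts have removed all of $V$. This delay produces the triangular pattern used in the analysis.

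**Algorithm 3.1**

*Step 0.* Choose $\varepsilon\in(0,1/2]$, $x^0\in X$ and a compact convex set $V_0$ with $x^0\in V_0\subset X$, for instance $V_0=\{x^0\}$. Put $\delta=\varepsilon^2/8$, $V=V_0$ and $k=0$.

*Step 1.* Call $K$ at $x^k$. If $x^k$ is an $\varepsilon$-solution, stop. Otherwise let $y^k$ be the returned point and put $z^k=x^k+\frac\varepsilon2(y^k-x^k)$. Take a subgradient $g^k$ of $f(z^k,\cdot)$ at $x^k$ with $\|g^k\|\le L$, and put
$$H_k=\{x\in\mathbb R^n:\langle g^k,x-x^k\rangle\le-\delta LD\}.$$

*Step 2.* If $V\cap H_0\cap\dots\cap H_k=\emptyset$, *enlarge* $V$ to $\operatorname{conv}(V_0\cup\{y^0,\dots,y^k\})$. In either case, compute
$$x^{k+1}=P_{V\cap H_0\cap\dots\cap H_k}(x^0).$$
Increase $k$ by one and return to Step 1.

With $V_0=\{x^0\}$, Step 2 consists of a linear feasibility test and a convex quadratic program.

In the proofs we translate and rescale so that $x^0=0$ and $L=D=1$. We write $h_k(x)=\langle g^k,x-x^k\rangle$.

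**Lemma 3.1** *If $w\in X$ and $f(w,z^k)\ge0$, then $h_k(w)<-2\delta$. Consequently Algorithm 3.1 is well defined, and its iterates lie in $X$.*

*Proof* The Lipschitz property gives $f(z^k,y^k)\le f(x^k,y^k)+\varepsilon/2<-\varepsilon/2$. By convexity,
$$0=f(z^k,z^k)\le\Big(1-\frac\varepsilon2\Big)f(z^k,x^k)+\frac\varepsilon2f(z^k,y^k),$$
so $f(z^k,x^k)>\varepsilon^2/4=2\delta$. Pseudomonotonicity now yields
$$0\ge f(z^k,w)\ge f(z^k,x^k)+h_k(w)>2\delta+h_k(w).$$

After an enlargement at iteration $k$, the set $V$ is a compact convex subset of $X$ containing $z^0,\dots,z^k$. An equilibrium over $V$ exists by Lemma 2.1, and by the first assertion it lies in $H_0\cap\dots\cap H_k$. Thus the projection in Step 2 exists. □

The expansion property limits the time between enlargements.

**Lemma 3.2** *At most $\delta^{-2}$ consecutive executions of Step 2 can occur without an enlargement.*

*Proof* If iteration $k$ makes no enlargement, then $x^{k+1}$ belongs to the set onto which $x^0$ was projected to obtain $x^k$. (For $k=0$ this set is $V_0$.) So (2.1) gives (1.4). Since $x^{k+1}\in H_k$ and $\|g^k\|\le1$, we have $\|x^{k+1}-x^k\|\ge\delta$. Hence $\|x^k-x^0\|^2$, which lies in $[0,1]$, increases by at least $\delta^2$. □

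Next we encode the enlargements in a matrix.

**Lemma 3.3** *If Algorithm 3.1 makes at least $N\ge1$ enlargements, then there is a real skew-symmetric $N\times N$ matrix $A$ with*
$$A_{jl}\ge1\ \ (j<l),\qquad\operatorname{rank}A\le2n+2,\qquad\|A\|_*\le4N/\delta.$$

*Proof* Let the $j$th enlargement occur at iteration $k_j$ and replace $V_{j-1}$ by $V_j$. Let $w_j$ be an equilibrium over $V_j$.

On the compact convex set $V_{j-1}$ we have $\max_{i\le k_j}h_i>-\delta$. By the minimax theorem, some convex combination $\ell_j$ of $h_0,\dots,h_{k_j}$ satisfies $\ell_j>-\delta$ on $V_{j-1}$. For $l\ge j$ the set $V_l$ contains $z^0,\dots,z^{k_j}$, so Lemma 3.1 gives $\ell_j(w_l)<-2\delta$. Put
$$A_{jl}=\frac{\ell_l(w_j)-\ell_j(w_l)}{\delta}.$$
If $j<l$, then $w_j\in V_{l-1}$, and therefore $A_{jl}>1$.

Finally, $\ell_j(w_l)$ is the inner product of $(\nabla\ell_j,\ell_j(0))$ and $(w_l,1)$. Both vectors lie in $\mathbb R^{n+1}$ and have norm at most $\sqrt2$. So the matrix $(\ell_j(w_l))$ has rank at most $n+1$ and nuclear norm at most $2N$. □

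It remains to bound the order of such a matrix. Let $A$ be real, skew-symmetric, of order $N$ and of rank at most $r$, where $r\ge1$. For a probability vector $p$ on $\{1,\dots,N\}$, let $A_p=(\sqrt{p_j}\,A_{jk}\sqrt{p_k})$. With $\kappa=500r$, define
$$t(p)=\|A_p\|_*,\qquad\Lambda(p)=\sum_i\ln\big(1+\kappa\sigma_i(A_p)\big),\qquad\Psi(p)=\ln(1+t(p))+\frac{\Lambda(p)}r.$$
These functions are continuous and vanish at point masses. We write $\mathbb E_p$ for expectation with respect to $p$.

Let $J$ denote a block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_\rho)$, $\rho\le r$, contain the nonzero singular values of $A_p$. They come in equal pairs, so $\Sigma$ commutes with $J$. The normal form of a skew-symmetric matrix provides functions $u=(u_1,\dots,u_\rho)^\top$, orthonormal in $L^2(p)$, such that on the support of $p$
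$$A_{jk}=\sum_i\sigma_iu_i(j)v_i(k)=a(j)^\top Ja(k),\qquad v=Ju,\quad a=\Sigma^{1/2}u.\tag{3.1}$$

**Lemma 3.4** *Suppose that $A_{jk}=b(j)^\top Jb(k)$ on the support of a probability vector $q$, and put $S_q=\mathbb E_q[bb^\top]$. Then*
$$t(q)\le\operatorname{tr}S_q,\qquad\Lambda(q)\le\ln\det(I+\kappa S_q).\tag{3.2}$$
*Moreover, $t$, $\Lambda$ and $\Psi$ are concave.*

*Proof* Let $M$ have rows $\sqrt{q_j}\,b(j)^\top$. Then $A_q=M(JM^\top)$ and $M^\top M=S_q$. Lemma 2.2, with $\varphi(x)=x$ and with $\varphi(x)=\ln(1+\kappa x)$, gives (3.2).

Now let $p=\sum\lambda_iq_i$ with positive weights, and take $b=a$ from (3.1). Then (3.2) holds for each $q_i$, and it is an equality for $p$ because $S_p=\Sigma$. Its right-hand sides are concave in $q$. This proves that $t$ and $\Lambda$ are concave, and hence so is $\Psi$. □

We can now prove the matrix inequality. The idea is to choose a distribution that cannot be split so as to reduce $\Psi$ appreciably. Such a distribution has no dominant singular value and has small third moments. These two properties are incompatible with a large nonnegative block.

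**Theorem 3.1** *Let $A$ be a real skew-symmetric $N\times N$ matrix of rank at most $r$, where $r\ge1$, with $A_{jk}\ge1$ for $j<k$. Then*
$$\ln N\le10^4\sqrt r\,\Big(1+2\ln\big(1+500\|A\|_*/N\big)\Big).$$

*Proof* Put $\eta=10^{-4}/\sqrt r$, and let $\operatorname{Ent}$ denote Shannon entropy with natural logarithms. Let $p$ minimize $\Psi-\eta\operatorname{Ent}$ over all probability vectors, and call the minimum $-m$.

Concavity of the logarithm gives $\Lambda(q)/r\le\ln(1+500t(q))$, so $\Psi(q)\le2\ln(1+500t(q))$ for every $q$. If $m\le1$, the theorem follows by taking $q$ uniform. We assume $m>1$ and derive a contradiction. From now on we use (3.1) for this $p$, and write $t=t(p)$ and $\mathbb E=\mathbb E_p$.

If $p=\sum_{i=1}^\nu\lambda_iq_i$ is a convex combination, then $\operatorname{Ent}(p)\le\sum\lambda_i\operatorname{Ent}(q_i)+\ln\nu$. Minimality of $p$ therefore implies
$$\Psi(p)-\sum_i\lambda_i\Psi(q_i)\le\eta\ln\nu.\tag{3.3}$$
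Both summands of $\Psi$ are concave, so (3.3) also holds for each summand separately.

*(a) A large positive block.* Since $m>0$, $p$ is not a point mass. For any $j$, write $p$ as a mixture of the point mass at $j$ and the conditional distribution off $j$. Concavity and the entropy inequality give
$$-m\ge-(1-p_j)m-\eta\ln2.$$
Hence $p_j\le\eta$ for all $j$.

Since $\mathbb E\|a\|^2=t$, the indices in the support with $\|a(j)\|^2\le2t$ have total mass at least $1/2$. Split them into an initial part $G$ and a final part $G'$ with masses $\alpha,\beta\ge1/5$. For a function $M$ of two indices, put
$$[M]=\sum_{j\in G,\,k\in G'}p_jp_kM_{jk}.$$
Because $A\ge1$ on $G\times G'$,
$$\alpha\beta\le[A]\le\sigma_1\sqrt{\alpha\beta}.\tag{3.4}$$
In particular, $t\ge2\sigma_1\ge2/5$.

*(b) No dominant singular value.* Partition the support into at most three classes so that, within each class, the planar vectors $(a_1(j),a_2(j))$ make an angle of at most $\pi/6$ with a fixed line.

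For a given class, rotate the first two coordinates so that this line becomes the first axis. Then multiply these coordinates by $3^{-1/4}$ and $3^{1/4}$, respectively. This planar map has determinant one, so it preserves $a(j)^\top Ja(k)$. On the class, it multiplies $a_1^2+a_2^2$ by at most
$$\frac34\cdot\frac1{\sqrt3}+\frac14\cdot\sqrt3=\frac{\sqrt3}2.$$

Let $q_i$ be the conditional distributions on the classes and $\lambda_i$ the masses of the classes. Applying (3.2) to the transformed vectors gives
$$\sum_i\lambda_it(q_i)\le t-(2-\sqrt3)\sigma_1\le t-\sigma_1/4.$$
By (3.3) and concavity of the logarithm, $\sigma_1/(4(1+t))\le\eta\ln3$. As $1+t\le\frac72t$, we obtain
$$\sigma_1\le16\eta t.\tag{3.5}$$

*(c) Stable second moments.* Let $s$ be the number of singular values with $\sigma_i\ge1/\kappa$. It is even, and
$$t':=\sum_{i>s}\sigma_i\le\frac1{500}\le\frac t{200}.\tag{3.6}$$
Let $\bar u$ and $\bar v$ consist of the first $s$ components of $u$ and $v$. For a real function $\phi$ on the support, define
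$$T\phi=\mathbb E[\phi(\bar u\bar u^\top-I_s)],\qquad T'\phi=\mathbb E[\phi(\bar v\bar v^\top-I_s)]=J(T\phi)J^\top.$$
We claim that
$$\|T\phi\|_F=\|T'\phi\|_F\le\theta\max_j|\phi(j)|,\qquad\text{where }\theta^2=24r\eta.\tag{3.7}$$

Let $|\phi|\le1$ and $\psi=(\phi-\mathbb E\phi)/2$. Then $q_\pm=(1\pm\psi)p$ are probability vectors with average $p$. Put
$$\Gamma=(\kappa\Sigma)^{1/2}(I+\kappa\Sigma)^{-1/2},\qquad W=\Gamma\,\mathbb E[\psi uu^\top]\,\Gamma.$$
Then
$$I+\kappa\,\mathbb E_{q_\pm}[aa^\top]=(I+\kappa\Sigma)^{1/2}(I\pm W)(I+\kappa\Sigma)^{1/2}.$$
So both $I\pm W$ are positive definite, and (3.2) gives
$$\frac{\Lambda(q_+)+\Lambda(q_-)}2\le\Lambda(p)+\frac12\ln\det(I-W^2)\le\Lambda(p)-\frac12\|W\|_F^2.$$
By (3.3), $\|W\|_F^2\le2r\eta\ln2$. The leading $s\times s$ block of $\mathbb E[\psi uu^\top]$ is $T\phi/2$, and $\Gamma_{ii}^2\ge1/2$ for $i\le s$. Hence $\|T\phi\|_F^2\le16\|W\|_F^2\le24r\eta$, which proves (3.7).

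*(d) Two moment estimates.* Put $B_{jk}=\bar u(j)^\top\bar v(k)$. Products inside $[\,\cdot\,]$ are taken entrywise. By (3.1),
$$[AB]=\sum_{i\le\rho}\sigma_i\sum_{l\le s}\mathbb E[1_Gu_iu_l]\;\mathbb E[1_{G'}v_iv_l].$$
For $i>s$, the inner sum has absolute value at most one, by the Cauchy–Schwarz and Bessel inequalities. For $i\le s$, the two factors are the $(i,l)$ entries of $\alpha I_s+T1_G$ and $\beta I_s+T'1_{G'}$. Using (3.7) and $\sum\sigma_i^2\le\sigma_1t$, we get
$$[AB]\ge\alpha\beta(t-t')-(\alpha+\beta)\theta\sqrt{\sigma_1t}-\sigma_1\theta^2-t'.$$
By (3.5), $\sigma_1\theta^2\le384r\eta^2t\le4\cdot10^{-6}t$. Together with (3.6), $\alpha\beta\ge1/25$ and $\alpha+\beta\le1$, this yields
$$[AB]\ge0.03\,t.\tag{3.8}$$

In the same way, $[AB^2]=\sum_i\sigma_i\operatorname{tr}(Q_iQ_i')$, where
$$Q_i=\mathbb E[1_Gu_i\,\bar u\bar u^\top]=T(1_Gu_i)+\mathbb E[1_Gu_i]\,I_s,$$
and $Q_i'$ is defined likewise from $G'$, $v$ and $T'$. On $G$ we have $\sum_i\sigma_iu_i^2=\|a\|^2\le2t$. Apply Lemma 2.3 to the functions $\sqrt{\sigma_i}\,1_Gu_i$, and Bessel's inequality to $1_G$. This gives
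$$\sum_i\sigma_i\|Q_i\|_F^2\le2\cdot\frac\pi2\theta^2\cdot2t+2r\sigma_1\le183\,r\eta t.$$
The same bound holds for the $Q_i'$, because $\sum_i\sigma_iv_i^2=\|a\|^2$. Therefore
$$[AB^2]\le183\,r\eta t.\tag{3.9}$$

*(e) The contradiction.* Since $A\ge0$ on $G\times G'$, the Cauchy–Schwarz inequality applies with weights $p_jp_kA_{jk}$. By (3.4), (3.5) and (3.9),
$$[AB]^2\le[A]\,[AB^2]\le16\cdot183\,r\eta^2t^2<(0.01\,t)^2.$$
This contradicts (3.8). □

The main result on the algorithm follows.

**Theorem 3.2** *Let Assumption 2.1 hold and let $0<\varepsilon\le1/2$.*

1. *Algorithm 3.1 stops at an $\varepsilon$-solution after at most $(1/\varepsilon)^{C\sqrt n}$ calls to $K$ and at most as many subgradient evaluations.*
2. *If $V_0$ contains an equilibrium over $X$, it stops after at most $64\varepsilon^{-4}+1$ calls. This applies if $V_0=X$. It also applies if (1.3) holds and $V_0=K(x^0)$ is closed and convex.*
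3. *If $K$ is lower semicontinuous and the algorithm is run with tolerances $\varepsilon_i\to0$, then every accumulation point of the outputs solves (1.1).*

*Proof* By Lemma 3.3 and Theorem 3.1, the number $N$ of enlargements is finite, and if $N\ge1$ then
$$\ln N\le10^4\sqrt{2n+2}\,\big(1+2\ln(1+16000\varepsilon^{-2})\big).$$
By Lemma 3.2, there are at most $(N+1)(\delta^{-2}+1)$ calls. This proves the first assertion.

An equilibrium over $X$ lies in every $H_k$, by Lemma 3.1. If it also lies in $V_0$, then $N=0$. Under (1.3), reflexivity gives $\bigcup_xK(x)=X$, so $x^*$ is an equilibrium over $X$ that belongs to $K(x^0)$. This proves the second assertion.

For the third, let a subsequence of outputs $\bar x_i$ converge to $\bar x$. Then $\bar x\in X$, so $\bar x\in K(\bar x)$. Given $y\in K(\bar x)$, choose $y_i\in K(\bar x_i)$ with $y_i\to y$, and pass to the limit in $f(\bar x_i,y_i)\ge-\varepsilon_iLD$. □

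The first assertion needs neither convex values nor continuity of $K$, so it applies directly to unilateral deviations.

**Corollary 3.1** *Consider a game with shared feasible set $X$, such that $X$ and the function (1.2) satisfy items 1, 3 and 4 of Assumption 2.1. Let $0<\varepsilon\le1/2$. Suppose that at each proposed feasible profile some player reports a feasible unilateral deviation that gains more than $\varepsilon LD$, if one exists. Starting from one feasible profile, Algorithm 3.1 reaches a profile with no such deviation after at most $(1/\varepsilon)^{C\sqrt n}$ proposals, all of them feasible.*

*Proof* Let $K(x)$ consist of the points of $X$ that differ from $x$ in at most one player's variables. For $y\in K(x)$, the gain of that player is $-f(x,y)$. Apply Theorem 3.2. □

The corollary covers all two-player zero-sum games with a Lipschitz convex–concave payoff and compact convex shared constraints, since then $f(x,y)+f(y,x)=0$.

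## 4 Worst-case example

We now show that the exponent must grow like a power of $n$. In this section a method receives $\varepsilon$, $L$, $D$, a point $x^0\in X$, and a formula for $f$ on all of $\mathbb R^n\times\mathbb R^n$. A call at $x$ reveals the entire set $K(x)$. The method has no other information about $X$, but it may be randomized and may compute without limit.

Since $K$ is defined only on $X$, we call a method *admissible* if, on every instance, its call points and its output lie in $X$ with probability one. Algorithm 3.1 with $V_0=\{x^0\}$ is admissible.

Identify $\mathbb C^d$ with $\mathbb R^{2d}$ and put $\omega(x,y)=\operatorname{Im}\sum_l\bar x_ly_l$. This real bilinear form is skew-symmetric, is invariant under unitary maps, and satisfies $|\omega(x,y)|\le\|x\|\|y\|$.

**Lemma 4.1** *Let $b\ge2$, $m\ge1$ and $d\ge102400h^3$ be integers, where $h=\ln(2b)$. There are $N=b^m$ vectors $v_1,\dots,v_N$ in the unit ball of $\mathbb C^{d+1}$ such that*
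$$\omega(v_j,v_k)\ge\gamma:=\frac{4^{-m}}{25h},\qquad j<k.$$

*Proof* *(a) One scale.* Let $\xi$ have density $1/(h\xi)$ on $[1/(2b),1]$. For $\tau\ge1$ we have $\int_0^\tau\frac{\sin x}x\,dx\ge0.9$. So for $\tau=1,\dots,b-1$,
$$\mathbb E\sin(\tau\xi)=\frac1h\int_{\tau/(2b)}^\tau\frac{\sin x}x\,dx\ge\frac2{5h}.$$
Take independent copies $\xi_1,\dots,\xi_d$. By Hoeffding's inequality, the average of the $\sin(\tau\xi_l)$ is below $1/(5h)$ with probability at most $e^{-d/(50h^2)}<1/b$. Fix a sample for which this happens for no $\tau$. The unit vectors $y_j=d^{-1/2}(e^{\mathrm ij\xi_l})_{l\le d}$ then satisfy
$$\omega(y_j,y_k)\ge\frac1{5h},\qquad1\le j<k\le b.\tag{4.1}$$

*(b) Rotated copies.* Consider the tree of words of length less than $m$ over $\{1,\dots,b\}$, and put $\zeta=1/(160h)$. We choose a unitary matrix $U_w$ for each node $w$ so that
$$|\omega(U_wy_j,U_{w'}y_k)|\le\zeta\operatorname{dist}(w,w')\qquad\text{for all }w\ne w'\text{ and all }j,k.\tag{4.2}$$

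Choose the matrices one at a time. A coordinate of a uniform point on the unit sphere of $\mathbb R^{2d}$ exceeds $\lambda$ in absolute value with probability at most $2e^{-d\lambda^2}$ [26, Lemma 2.2]. At most $(2b)^l$ nodes lie at distance $l$ from $w$, and $d\zeta^2\ge4h$. So a Haar-distributed $U_w$ violates (4.2) against some previously treated node with probability at most
$$\sum_{l\ge1}2b^2(2b)^le^{-4hl^2}\le\frac{2b^2}{8b^3-1}<1.$$
A suitable choice therefore always exists.

*(c) All scales.* For a word $s=(s_1,\dots,s_m)$, let $s|l$ be its prefix of length $l$. For $0\le l<m$, put $e_l(s)=2^{-l}U_{s|l}\,y_{s_{l+1}}$. For $0\le k<m$, put
$$Y_k(s)=\sum_{l\ge k}e_l(s),\qquad c_k(s)=\sum_{k\le l<l'}\omega(e_l(s),e_{l'}(s)).$$
Since $\sum_{i,i'\ge0}2^{-i-i'}(i+i')=8$, inequality (4.2) gives $|c_k(s)|\le4\zeta\,4^{-k}$. Also $\|Y_0(s)\|\le2$. Hence
$$v_s=\tfrac13\big(Y_0(s),\,c_0(s)+\mathrm i\big)$$
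lies in the unit ball of $\mathbb C^{d+1}$.

Let $s$ precede $s'$ lexicographically, and let their longest common prefix have length $k$. Put $Z=\sum_{l<k}e_l(s)=\sum_{l<k}e_l(s')$. Then
$$\omega(Y_0(s),Y_0(s'))=\omega(Y_k(s),Y_k(s'))+\omega\big(Z,Y_k(s')-Y_k(s)\big),$$
$$c_0(s)-c_0(s')=c_k(s)-c_k(s')-\omega\big(Z,Y_k(s')-Y_k(s)\big).$$
Adding these identities gives
$$9\,\omega(v_s,v_{s'})=\omega(Y_k(s),Y_k(s'))+c_k(s)-c_k(s').$$

Expand the first term on the right. By (4.1), $\omega(e_k(s),e_k(s'))\ge4^{-k}/(5h)$. Every other summand $\omega(e_{k+i}(s),e_{k+i'}(s'))$ involves two distinct nodes at distance $i+i'$. By (4.2), these summands have total absolute value at most $8\zeta\,4^{-k}$. Therefore
$$9\,\omega(v_s,v_{s'})\ge4^{-k}\Big(\frac1{5h}-16\zeta\Big)=\frac{4^{-k}}{10h}.$$
Since $k\le m-1$, listing the $v_s$ lexicographically proves the lemma. □

**Example 4.1** Take the vectors of Lemma 4.1 and put
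$$f(x,y)=-\omega(x,y),\qquad x^0=v_1,\qquad X_k=\operatorname{conv}\{v_1,\dots,v_k\}.$$
Let $\vartheta_1=1$, and let $\vartheta_k(x)=\min\{1,\,2\operatorname{dist}(x,X_{k-1})/\gamma\}$ for $k\ge2$. For $1\le M\le N$, the instance $\mathcal I_M$ has $X=X_M$ and
$$K_M(x)=\operatorname{conv}\Big(\{x\}\cup\{x+\vartheta_k(x)(v_{k+1}-x):1\le k<M\}\Big).$$
Each instance satisfies Assumption 2.1 with $L=1$ and $D=2$. The bifunction is bilinear and monotone. The values of $K_M$ are polytopes, and $K_M$ is Lipschitz continuous in the Hausdorff metric.

**Theorem 4.1** *There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $0<\varepsilon\le1/n$, there is an instance of Example 4.1 in $\mathbb R^n$ on which every admissible method that makes at most $(1/\varepsilon)^{cn^{1/3}}$ calls fails, with probability one, to output an $\varepsilon$-solution.*

*Proof* We first show that no point $x\in X_{N-1}$ is an $\varepsilon$-solution of $\mathcal I_N$ when $\gamma>4\varepsilon$. Let $l\le N-1$ be the least index with $\operatorname{dist}(x,X_l)\le\gamma/2$. Then $\vartheta_l(x)=1$, so $v_{l+1}\in K_N(x)$. Since $\omega(\cdot,v_{l+1})\ge\gamma$ on $X_l$,
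$$f(x,v_{l+1})\le-\gamma/2<-\varepsilon LD.$$

Next, regard the output of an admissible method as one further call point. We claim that, on $\mathcal I_N$, the $k$th point lies in $X_k$ almost surely, for $k\le N$. All the instances supply the same initial data, so admissibility on $\mathcal I_1$ proves the claim for $k=1$.

Suppose the claim holds for the first $k<N$ points. On $X_k$ we have $\vartheta_j=0$ for $j>k$, so $K_N=K_{k+1}$ there. With the same random choices, the runs on $\mathcal I_N$ and $\mathcal I_{k+1}$ receive the same first $k$ answers and choose the same next point. By admissibility on $\mathcal I_{k+1}$, this point lies in $X_{k+1}$ almost surely. This proves the claim. Hence, if $\gamma>4\varepsilon$, a method with at most $N-2$ calls fails almost surely.

It remains to choose the parameters. Let $d=\lfloor n/2\rfloor-1$, adding a zero coordinate if $n$ is odd. Let $b$ be the largest integer with $102400\ln^3(2b)\le d$. For large $n$ and an absolute constant $c_1>0$,
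$$\ln b\ge c_1n^{1/3},\qquad100h\le2n^{1/3}\le2\varepsilon^{-1/3}.$$
Take $m=\lceil\frac12\log_4(1/\varepsilon)\rceil$. Then $4\varepsilon/\gamma=100h\,4^m\varepsilon\le8\varepsilon^{1/6}<1$ for large $n$. Finally,
$$N=b^m\ge(1/\varepsilon)^{c_1n^{1/3}/\ln16},$$
which proves the theorem for a suitable $c$. □

**Remark 4.1** Some restriction on $\varepsilon$ is necessary. By Hilbert's inequality, the matrix with entries $1/(k-j)$ off the diagonal and zeros on it has norm at most $\pi$. Pairing it with the matrix of Lemma 3.3 gives $2N(\ln N-1)\le\pi\|A\|_*$. So Algorithm 3.1 also stops within $\exp(C\varepsilon^{-2})$ calls in every dimension. Theorem 4.1 makes no claim about methods that can project onto $X$ or test arbitrary points for membership in $X$.

## 5 Conclusions

For Lipschitz pseudomonotone quasi-equilibrium problems with reflexive constraints on a compact convex set, an expanding projection method needs neither a common solution nor a description of the feasible region. For large $n$ and $\varepsilon\le1/n$, the optimal worst-case number of calls of an admissible method lies between
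$$(1/\varepsilon)^{cn^{1/3}}\qquad\text{and}\qquad(1/\varepsilon)^{C\sqrt n}.$$
We have not determined the exact power of $n$. The gap corresponds to the one between $\log^2N$ and $\log^3N$ in the approximate rank bounds of [14, 15]. The constants in our proofs are large, and we make no claim about numerical performance.
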